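# The cost of inheriting a grammar: Description length, reliability, and innate knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

A child who acquires a generative model of a language has to store it. We ask how long the child's grammar must be when the parent's grammar has at most $b$ bits and the child knows $b$. If the parent's speech is stationary and ergodic, $b+O(1)$ bits suffice. In general the cost is exponential. For a learner that succeeds with probability $\varepsilon\in(0,1)$, the optimal length is $2^{b/\lfloor 1/\varepsilon\rfloor+O(\log b)}$. The lower bound already holds for a parent who picks one of finitely many biased coins and tosses it forever. Giving the learner $k$ bits of innate knowledge, even uncomputable knowledge, replaces $b$ by $b-k$ in the leading term. The best guaranteed chance of acquiring a grammar of polynomial length is of order $(\log b)/b$.

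## Introduction

Each generation of speakers rebuilds its grammar from the speech of the previous one. Hsu, Chater and Vitányi (2010) studied this process in two ways. Their theoretical analysis treats the parent as a computable source of sentences, and has the child eliminate candidates from a list of lower semicomputable semiprobabilities until it can generate the language itself. Their practical analysis charges a grammar by its length in bits. Putting the two together raises a question: *if the parent's grammar is short, can the child's be short too?*

The child needs some help before this question can arise. The identification theorem of Hsu et al. is false as stated. No algorithm learns every computable biased coin, even with a fixed positive probability (Bienvenu, Figueira, Monin & Shen, 2018). Vitányi and Chater (2017) recovered identification for suitably enumerable classes of sources, and Barmpalias and Stephan (2017) characterized the oracles that suffice for all computable sources.

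We give the child a more modest aid, an upper bound $b$ on the length of the parent's grammar. A child might get such a bound from having the same kind of brain as its parent. For computable functions, a size bound permits identification (Freivalds & Wiehagen, 1979; for languages, see Jain & Sharma, 1993). In a wide class of programming systems, the program found need not be much larger than the bound (Freivalds, Botuscharov & Wiehagen, 1998). This last result is the closest precedent we know, and it suggests that inheriting a grammar should be cheap.

We first confirm that suggestion for ergodic speakers. We then present our main result, which shows that it fails exponentially for other speakers and determines the exponent. Finally, we explain where the extra length comes from. Formal statements and proofs are in the Appendix.

## Identification revisited: The length of the acquired grammar

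A *grammar* is a program that defines probabilities for successive sentences. It is *proper* if it has probability zero of stalling forever. The parent speaks according to a proper grammar of at most $b$ bits, with distribution $\mu$. The learner is an algorithm that may toss coins of its own, and it guesses a grammar after each sentence.

When sentences are dependent, one corpus need not determine $\mu$. We therefore say that the learner *acquires* a grammar if its guesses settle on a proper grammar that encodes every prefix of the corpus as briefly as $\mu$ does, up to an additive constant. Almost surely, this is the success criterion of the recent work cited above.[1]

The baseline is the *Ergodic Inheritance Theorem*. If the sentences are independent and identically distributed, or more generally stationary and ergodic, a learner can almost surely settle on a grammar for $\mu$ itself of length $b+O(1)$.

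Our main result, the *Grammar Growth Theorem*, removes the assumption on the speaker. It also allows the learner an innate *endowment* of $k$ bits. These bits may depend on $b$ in any way, but not on which language is spoken. Table 1 shows the result.

*Table 1: Optimal length of the acquired grammar, up to a factor $O(b^2)$.*

| Required probability of acquisition | No endowment | Endowment of $k$ bits |
| --- | --- | --- |
| $1/2<\varepsilon<1$ | $2^{b}$ | $2^{b-k}$ |
| $1/3<\varepsilon\le 1/2$ | $2^{b/2}$ | $2^{(b-k)/2}$ |
| $1/(r+1)<\varepsilon\le 1/r$, for $r\ge2$ | $2^{b/r}$ | $2^{(b-k)/r}$ |

The entry $2^b$ is exact up to a constant factor. Three features distinguish the theorem from earlier results.

(1) Earlier negative results for computable sources say that learning is impossible. Here learning is possible and a short solution always exists, namely the parent's grammar. Yet for some parents every reliable learner has to resort to exponentially longer ones.

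(2) Very little dependence is needed. The lower bounds hold for finite mixtures of biased coins, which are stationary and exchangeable.

(3) Thresholds at probabilities $1/r$ are familiar from Pitt (1989), where they govern which classes of functions can be learned. Here the whole class is learnable on both sides of each threshold, and what jumps is the exponent of the grammar's length.

Some questions remain. We have not closed the factor $O(b^2)$ in general. For $\varepsilon\le1/2$ our learners use their own coins, and we do not know whether deterministic learners can match them.

## Why the grammar grows

*Pooling the survivors*

There are about $N=2^{b+1}$ candidate grammars. The data eventually eliminate every proper candidate that encodes them badly. A candidate that stalls, however, may never be refuted, and the learner cannot tell it from one that is merely slow.

The classical remedy is amalgamation (see Brattka, 2023): run all the survivors and follow whichever answers first. We show that this works for dependent probabilistic data. The pooled grammar has to name its members, which takes up to $N$ bits.

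*An example: the square root*

Suppose the learner will accept even odds. If at most $\sqrt N$ survivors are proper, waiting eventually narrows the field to $\sqrt N$ candidates, and these can all be named. If more than $\sqrt N$ are proper, a random sample of somewhat more than $\sqrt N$ survivors very probably contains a proper one. The learner tosses a coin to decide which case to bet on. Using $r$ cases gives length about $N^{1/r}$ with probability $1/r$. Guessing an order of magnitude and then sampling is a standard device (compare Valiant & Vazirani, 1986).

*Why nothing shorter works*

A grammar that commits itself before the speaker does can be contradicted. This idea goes back at least to Adleman and Blum (1991), and Barmpalias and Stephan (2017) applied it to measures.

We arrange many possible speakers in nested groups and let the groups compute in turn. Each corpus is shared by a random half of the groups at each level. A successful grammar must eventually stop committing itself during the turns of the other half. But a grammar of $\ell$ bits can pick out only about $\ell$ members of a random half. A short grammar therefore amounts to a bet on which level of the nesting goes on forever, and there are $r+1$ levels to bet on.

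## Summary and Conclusions

A bound on the parent's grammar makes every computable source learnable with high probability. For ergodic speakers it also bounds the child's grammar. For other speakers, the child's grammar may have to be exponentially longer.

This cost comes from computation. A learner told which candidates are proper could simply adopt a proper survivor. Language-independent innate knowledge helps at a definite rate: for a reliable learner, each innate bit roughly halves the acquired grammar. Reliable acquisition at polynomial length therefore takes $b-O(\log b)$ innate bits.

These are worst-case results about artificial speakers, and they make no prediction about actual children. They show that the simplicity of a language does not, by itself, guarantee that a simple grammar for it can be acquired.

**Footnotes**

1. Let $X$ be Martin-Löf random for $\mu$, and let $\nu$ be a computable measure. By Levin's characterization of randomness, $X$ is random for $\nu$ exactly when $\mu/\nu$ is bounded along $X$ (see Li & Vitányi, 2008). Properness is essential to the problem, since the universal semimeasure encodes every such corpus well but cannot serve as a speaker.

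**Reference List**

Adleman, L., & Blum, M. (1991). Inductive inference and unsolvability. *Journal of Symbolic Logic, 56,* 891-900.

Barmpalias, G., Fang, N., & Stephan, F. (2018). Equivalences between learning of data and probability distributions, and their applications. arXiv:1801.02566.

Barmpalias, G., & Stephan, F. (2017). Algorithmic learning of probability distributions from random data in the limit. arXiv:1710.11303.

Bienvenu, L., Figueira, S., Monin, B., & Shen, A. (2018). Algorithmic identification of probabilities is hard. *Journal of Computer and System Sciences, 95,* 98-108.

Brattka, V. (2023). On the complexity of computing Gödel numbers. arXiv:2302.04213.

Freivalds, R., Botuscharov, O., & Wiehagen, R. (1998). Identifying nearly minimal Gödel numbers from additional information. *Annals of Mathematics and Artificial Intelligence, 23,* 199-209.

Freivalds, R., & Wiehagen, R. (1979). Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik, 15,* 179-185.

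Hsu, A., Chater, N., & Vitányi, P. (2010). The probabilistic analysis of language acquisition: Theoretical, computational, and experimental analysis. arXiv:1006.3271.

Jain, S., & Sharma, A. (1993). Learning with the knowledge of an upper bound on program size. *Information and Computation, 102,* 118-166.

Kabanov, Yu., Liptser, R., & Shiryaev, A. (1977). On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik, 33,* 203-221.

Li, M., & Vitányi, P. (2008). *An Introduction to Kolmogorov Complexity and Its Applications* (3rd ed.). New York: Springer.

Pitt, L. (1989). Probabilistic inductive inference. *Journal of the ACM, 36,* 383-433.

Valiant, L., & Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science, 47,* 85-93.

Vitányi, P., & Chater, N. (2017). Identification of probabilities. *Journal of Mathematical Psychology, 76,* 13-24.

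# Appendix: Proofs of the Grammar Growth and Ergodic Inheritance Theorems

Sentences are coded as natural numbers. A corpus is an infinite sequence $X$ of sentences, and $X^n$ is its prefix of length $n$. Logarithms are binary.

A *semimeasure* is a nonnegative function $q$ on finite sequences, at most 1 on the empty sequence, with $q(x)\ge\sum_a q(xa)$. It is *proper* if all these inequalities are equalities, so that it is a probability measure on corpora.

Grammars are binary strings $e$, indexing uniformly lower semicomputable semimeasures $q_e$. We write $q_e^s$ for finite rational tables that increase to $q_e$ as $s\to\infty$. We assume the usual optimality property:

**(U)** For every uniformly lower semicomputable family of nonnegative functions $f_w$, there is a total computable map $w\mapsto e(w)$ with $|e(w)|\le|w|+O(1)$ such that $q_{e(w)}=f_w$ whenever $f_w$ is a probability measure.

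For example, let the grammar $1^i0w$ enumerate $f_w$ in the $i$th family, maintain the least semimeasure above the values seen, and stop updating if there is none.

Say that $e$ *reaches level* $n\ge1$ if some table $q_e^s$ gives the sequences of length $n$ total weight greater than $1-2^{-n}$. Let $Q_{e,n}$ be the first such table, restricted to length $n$. Every grammar reaches level 0 by convention. Reaching a level is a computably enumerable property, and it implies reaching all lower levels. A grammar is proper exactly when it reaches every level.

A *source of size at most $b$* is a proper $\mu=q_e$ with $|e|\le b$. A proper $q$ *fits* $X$ if $\inf_n q(X^n)/\mu(X^n)>0$. A learner receives $b$, an endowment $\alpha$, a corpus drawn from $\mu$, and independent fair bits. It *acquires* $e$ if its guesses converge to $e$ and $q_e$ is proper and fits the corpus.

THEOREM 1 (GRAMMAR GROWTH THEOREM) *Let $k=k(b)\ge0$ and $r=r(b)\ge1$ be computable integer functions, and consider those $b$ with $k,r\le b$.*

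*(a) For every learner there is a constant $c$ such that the following holds for all $b,\ell,\varepsilon$. Suppose that, with some $\alpha\in\{0,1\}^k$, the learner acquires a grammar of length at most $\ell$ with probability at least $\varepsilon$ from every finite mixture of coins of size at most $b$. Then*
$$\varepsilon\le\frac1{r+1}+c\,(\ell+1)\,2^{-(b-k)/r}.$$

*(b) There is a learner that, for each $b$ and a suitable $\alpha\in\{0,1\}^k$, acquires a grammar of length $O(b^2\,2^{(b-k)/r})$ from every source of size at most $b$. It does so with probability at least $1/r$ if $r\ge2$, and at least $1-2^{-b}$ if $r=1$. For $r=1$ and $k=0$ the length is at most $2^{b+1}+O(1)$.*

Table 1 follows, for large $b$, by taking $r=\lfloor1/\varepsilon\rfloor$.

For polynomial length, fix $A\ge3$ and put $k=0$ and $\ell=b^A$. Part (a) with $r=\lfloor b/((A+1)\log b)\rfloor$ gives $\varepsilon=O((\log b)/b)$. Part (b) with $r=\lceil2b/\log b\rceil$ attains this order with length $O(b^{2.5})$.

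## The lower bound

We first treat deterministic data.

A *forecasting scheme* is a partial computable map that takes a grammar $e$ and $n\ge1$ to a table $F_{e,n}$ of nonnegative rationals on $\{0,1\}^n$ with sum at most 1. A grammar $e$ *tracks* an infinite binary sequence $y$ if every $F_{e,n}$ is defined and $F_{e,n}(y^n)>2^{-n/2}$ for all large $n$.

An *observer* is an algorithm that reads $y$ and a sequence $\rho$ of fair bits, at most one bit per step, and prints grammars. Its *guess at length $l$* is the last grammar printed within $l$ steps, or the empty string if there is none. This guess depends only on $y^l$ and $\rho^l$.

DEFINITION 1 *Let $m$ be even, and take the complete $m$-ary tree whose root has height $r$ and whose leaves have height 0. A configuration $\omega$ selects, for each internal node $v$, a set $\omega_v$ of exactly $m/2$ children. It reaches a node if every step on the path from the root to that node is selected. Under $P_v$, the configuration is uniform among those that reach $v$, and $\rho$ is an independent sequence of fair bits.*

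Under $P_v$ the set $\omega_v$ is uniformly distributed. For a child $u$ of $v$, the density of $P_u$ with respect to $P_v$ is 2 when $u\in\omega_v$ and 0 otherwise. Hence, summing over the children,
$$P_u\le2P_v,\qquad P_v=\frac1m\sum_uP_u.\tag{1}$$

LEMMA 1 *Uniformly in the scheme, the observer, $r$ and $m$, we can enumerate a finite or infinite binary sequence $y_\omega$ for each configuration, with the following property. Given $\ell$, let $G$ be the set of pairs $(\omega,\rho)$ for which $y_\omega$ is infinite and the observer's guesses on $(y_\omega,\rho)$ converge to a grammar of length at most $\ell$ that tracks $y_\omega$. Then there is a leaf $i$ such that $y_\omega$ is infinite whenever $\omega$ reaches $i$, and*
$$P_i(G)\le\frac1{r+1}+\frac{2(\ell+1)}m.$$

PROOF. Start with all $y_\omega$ empty and call the following procedure at the root.

**Visit($v$), for $v$ of height $h$.** Record the current lengths $\lambda_\omega=|y_\omega|$. Put $\lambda=\max_\omega\lambda_\omega$ and $n=2(\lambda+m+1)$. Then perform rounds $s=1,2,\ldots$ as follows.

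1. If $v$ is a leaf, append 0 to $y_\omega$ for every $\omega$ that reaches $v$.
2. Otherwise, take the children $u$ in turn. Call Visit($u$), and let $(n_u,J_u)$ be the value it returns. For every $\omega$ that reaches $v$ but not $u$, extend $y_\omega$ to a string $w$ of length $n_u$ such that
$$\sum_{e\in J_u}F_{e,n_u}(w)\le2^{-n_u/2}.\tag{2}$$
3. Let $J$ be the set of grammars $e$ with $|e|\le m$ for which $F_{e,1},\ldots,F_{e,n}$ each halt within $s$ steps.
4. Call a pair $(\omega,\rho)$ *marked* if the guess at length $\lambda_\omega$ belongs to $J$, or if the guess changes somewhere between lengths $\lambda_\omega$ and $|y_\omega|$. If the marked pairs have $P_v$-probability greater than $(h+1)/(r+1)$, return $(n,J)$.

The probability in step 4 is a computable rational. Within one call, the marked set only grows.

We check that the extension in step 2 exists. Visit($u$) changes $y_\omega$ only when $\omega$ reaches $u$. So the string to be extended has length at most the value of $\lambda$ recorded by that call, and it has at least $2^{n_u/2+m+1}$ extensions of length $n_u$. The left side of (2), summed over these extensions, is at most $|J_u|<2^{m+1}$. One of them therefore satisfies (2).

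The call at the root cannot return, since its threshold is 1. Hence there is a call, at some node $v$ of height $h$, that never returns although all its subcalls do. Fix this call. It performs infinitely many rounds. Every call performs at least one round, so each of these rounds executes step 1 at every leaf of the subtree of $v$. Every configuration that reaches $v$ reaches one of these leaves, so its sequence $y_\omega$ is infinite.

By (1), it now suffices to prove the stated bound for $P_v(G)$. We may assume $\ell<m$. From here on we consider only configurations that reach $v$.

Let $M$ be the set of pairs ever marked by the fixed call. As the call never returns,
$$P_v(M)\le\frac{h+1}{r+1}.\tag{3}$$
We have $G\subseteq M$. Indeed, for a pair in $G$, either the guess changes after length $\lambda_\omega$, or the guess at that length is already the final one, which eventually enters $J$. If $v$ is a leaf, this completes the proof.

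Otherwise, for each child $u$, let $H_u$ be the set of pairs that are marked at the return of infinitely many of the subcalls Visit($u$). At each return, the marked set has $P_u$-probability greater than $h/(r+1)$. By the reverse Fatou lemma,
$$P_u(H_u)\ge\frac h{r+1}.\tag{4}$$
Also $H_u\subseteq M$. To see this, take a pair in $H_u$ whose guess equals $e$ at every length from $\lambda_\omega$ on. A subcall can mark it only because $e\in J_u$. Since $n_u\ge n$, the grammar $e$ then eventually enters $J$.

We next show that $G$ and $H_u$ are nearly disjoint for most $u$. Let $B_e$ be the set of children $u$ such that $e\in J_u$ at infinitely many returns. This set does not depend on $\omega$ or $\rho$. Then
$$e\text{ tracks }y_\omega\quad\Longrightarrow\quad B_e\subseteq\omega_v.\tag{5}$$
For if $u\in B_e\setminus\omega_v$, then (2) gives $F_{e,n_u}(y_\omega^{n_u})\le2^{-n_u/2}$ for arbitrarily large $n_u$.

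Consider a pair in $G\cap H_u$ with final guess $e$. All sufficiently late subcalls start after its guesses have converged, so they can mark it only when $e\in J_u$. Thus $u\in B_e$. By (5), the number of children $u$ for which a given pair lies in $G\cap H_u$ is at most
$$Z=\max\{|B_e|:\ |e|\le\ell,\ B_e\subseteq\omega_v\},$$
where the maximum of the empty set is 0.

A fixed set $B$ lies inside a uniformly chosen half with probability at most $2^{-|B|}$. There are $2^{\ell+1}-1$ grammars of length at most $\ell$. Therefore
$$E_v\,2^Z\le1+\sum_{|e|\le\ell}2^{|B_e|}P_v(B_e\subseteq\omega_v)\le2^{\ell+1}.$$
Jensen's inequality gives $E_vZ\le\ell+1$. By (1),
$$\frac1m\sum_uP_u(G\cap H_u)\le\frac2mE_vZ\le\frac{2(\ell+1)}m.\tag{6}$$

Finally, $G\cup H_u\subseteq M$ gives
$$P_u(G)\le P_u(M)-P_u(H_u)+P_u(G\cap H_u).$$
Average over $u$ and apply (1), (3), (4) and (6). ●

PROOF OF THEOREM 1(a). We code sequences as coin biases, an approach used by Barmpalias, Fang and Stephan (2018). Put
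$$\theta(y)=\tfrac14+\sum_{n\ge1}y_n4^{-n},$$
and let $\beta_y$ be the law of independent tosses with this bias.

*The scheme.* For $w\in\{0,1\}^n$, let $E_w$ be the set of binary strings of length $64^n$ whose frequency of ones is at distance less than $4^{-n}/2$ from $\theta(w0^\infty)$. For fixed $n$ these sets are disjoint, so
$$F_{e,n}(w)=Q_{e,64^n}(E_w)$$
defines a forecasting scheme.

We have $|\theta(y)-\theta(y^n0^\infty)|\le4^{-n}/3$, so Chebyshev's inequality gives $\beta_y(E_{y^n})\ge1-9\cdot4^{-n}$. Hence the event that $E_{y^n}$ occurs for all large $n$ has $\beta_y$-probability 1.

Suppose $e$ is proper and does not track $y$. Then $q_e(E_{y^n})\le2^{-n/2}+2^{-64^n}$ infinitely often, so the same event has $q_e$-probability 0. The two measures are thus mutually singular, and
$$q_e(X^n)/\beta_y(X^n)\to0\qquad\beta_y\text{-almost surely}.\tag{7}$$

*The observer.* Given $b$ and $\alpha$, let the observer use half of its random bits to simulate tosses with bias $\theta(y)$. It runs the learner on these tosses, using the other half as the learner's own bits. Under $P_i$, for the leaf $i$ of Lemma 1, the simulated corpus has law
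$$\mu_i=\sum_\omega P_i(\omega)\,\beta_{y_\omega},$$
a finite mixture of coins. Since $\mu_i\ge P_i(\omega)\beta_{y_\omega}$, (7) shows that, almost surely, any grammar the learner acquires tracks $y_\omega$. So the probability of acquiring a grammar of length at most $\ell$ from $\mu_i$ is at most $P_i(G)$.

*The size of the source.* Interpret a string $w=1^p0z$ as follows. Put
$$b=|z|+2p,\qquad j=\lfloor(b-k-2p)/r\rfloor,\qquad m=2^j.$$
If $j<1$, put $f_w=0$. Otherwise, read the first $k$ bits of $z$ as $\alpha$ and the next $rj$ bits as a leaf $i$. Run the construction of Lemma 1 for these parameters, and put
$$f_w(x)=\sum_\omega P_i(\omega)\,\sup_\sigma\ \min_{y\text{ extending }\sigma}\beta_y(x),$$
where $\sigma$ ranges over the finite prefixes of $y_\omega$.

This family is uniformly lower semicomputable, and $f_w=\mu_i$ when $i$ is the leaf supplied by the lemma. Let $c_0$ be its constant in (U), and fix $p=c_0+1$. Then $\mu_i$ has size at most $|z|+p+1+c_0=b$.

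Consequently, for every $b$ with $j\ge1$ and every $\alpha$,
$$\varepsilon\le\frac1{r+1}+\frac{2(\ell+1)}{2^j}\le\frac1{r+1}+2^{2p+2}(\ell+1)2^{-(b-k)/r}.$$
If $j<1$, the last expression exceeds 1. So $c=2^{2p+2}$ works in all cases. ●

## The upper bound

Let $\mathcal L$ be the list of the $N=2^{b+1}-1$ grammars of length at most $b$, and let $\mu=q_{e_0}$ with $e_0\in\mathcal L$. Put $\delta=2^{-2b-2}$ and $\Gamma=2^{3b+3}$. Define
$$\bar q_e^{\,s}(x)=1-\sum_{x'\ne x,\ |x'|=|x|}q_e^s(x').$$
This is an upper bound on $q_e(x)$. It decreases with $s$, and it converges to $q_e(x)$ if $e$ is proper.

DEFINITION 2 *The survivor set $S(x)$ consists of those $e\in\mathcal L$ such that $q_{e'}^{|x|}(z)\le\Gamma\,\bar q_e^{\,|x|}(z)$ for all $e'\in\mathcal L$ and all prefixes $z$ of $x$.*

The sets $S(X^n)$ are computable and decrease to a limit $S(X)$. Each ratio $q_{e'}(X^n)/\mu(X^n)$ is a nonnegative supermartingale starting at a value of at most 1. It therefore ever exceeds $\Gamma$ with probability at most $1/\Gamma$. Hence
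$$\mu\{X:e_0\notin S(X)\}\le N/\Gamma<\delta.\tag{8}$$
Taking $e'=e_0$ in the definition shows that every proper $e\in S(X)$ satisfies $q_e(X^n)\ge\mu(X^n)/\Gamma$ for all $n$. So every proper survivor fits $X$.

DEFINITION 3 *For $R\subseteq\mathcal L$ and $t\ge1$, the pooled grammar $\nu_{R,t}$ predicts the $n$th sentence after $x$ as follows. It waits until $t$ members of $R$ have reached level $n$. Among these it takes the first $e\in S(x)$ with $\sum_{a'}Q_{e,n}(xa')>0$, and sets*
$$\nu_{R,t}(a\mid x)=(1-2^{-n})\frac{Q_{e,n}(xa)}{\sum_{a'}Q_{e,n}(xa')}+2^{-n}\,2^{-a-1}.$$
*If there is no such $e$, it uses $2^{-a-1}$. Probabilities whose computation never finishes are 0.*

LEMMA 2 *Almost surely, the following holds for all $R$ and $t$. If $R$ has at least $t$ proper members, and every $t$ of them include a member of $S(X)$, then $\nu_{R,t}$ is proper and fits $X$.*

PROOF. Every wait ends, so $\nu_{R,t}$ is proper. It is also positive on every finite sequence.

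Write $H^2(p,p')=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$. Recall that $H$ is a metric and that $H^2(p,p')\le\|p-p'\|_1$. We use a form of the criterion of Kabanov, Liptser and Shiryaev (1977): for proper $q$, almost surely, $q$ fits $X$ if and only if $q(X^n)>0$ for all $n$ and
$$\sum_nH^2\big(q(\cdot\mid X^{n-1}),\mu(\cdot\mid X^{n-1})\big)<\infty.\tag{9}$$

For completeness, here is the argument. Write the $n$th term of (9) as $2(1-A_n)$, and put
$$\xi_n=A_n^{-1}\sqrt{q(X_n\mid X^{n-1})/\mu(X_n\mid X^{n-1})}.$$
If $q(X^{n-1})=0$ or $A_n=0$, both conditions fail almost surely, and we put $\xi_n=1$. Otherwise $\xi_n$ has conditional mean 1 and conditional variance at most $A_n^{-2}-1$. When $q$ is positive along $X$,
$$\sqrt{q(X^n)/\mu(X^n)}=\prod_{j\le n}\xi_j\prod_{j\le n}A_j.$$
The first product is a nonnegative martingale, and so is almost surely bounded. Thus fitting implies $\prod A_j>0$, which gives (9). Conversely, (9) makes the conditional variances summable. Then $\sum(\xi_n-1)$ and $\sum(\xi_n-1)^2$ almost surely converge, and both products have positive limits.

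Now, for proper $e$, put
$$\Delta_{e,n}=1-\sum_aQ_{e,n}(X^{n-1}a)\big/q_e(X^{n-1}),$$
with value 0 if the denominator vanishes. The expectation of $\Delta_{e,n}\,q_e(X^{n-1})/\mu(X^{n-1})$ is at most $2^{-n}$. Proper survivors fit $X$, so almost surely each of them satisfies both $\sum_n\Delta_{e,n}<\infty$ and (9).

For all large $n$, only proper members of $\mathcal L$ reach level $n$, the set $S(X^{n-1})$ equals $S(X)$, and $\Delta_{e,n}<1$ for every proper survivor. From then on, $\nu_{R,t}$ follows some proper survivor $e$ at each step. Its prediction is within $2\Delta_{e,n}+2^{1-n}$ of $q_e(\cdot\mid X^{n-1})$ in the norm $\|\cdot\|_1$. There are finitely many survivors, so the triangle inequality for $H$ gives (9) for $\nu_{R,t}$. ●

PROOF OF THEOREM 1(b). Suppose $V\subseteq\mathcal L$ has at most $j$ proper members. Take the least level that is reached by at most $j$ members of $V$, and let $V[j]$ be the set of those members. It contains every proper member of $V$. It is computable in the limit, by applying the same definition to the levels seen to be reached so far. The learner works with current approximations to all the sets below, and makes an arbitrary guess when its instructions do not apply.

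*The endowment.* Let $T$ be the number of proper grammars in $\mathcal L$, and put $D=2^{b+1-k}$. The endowment is the $k$-bit number $\alpha=\lfloor T/D\rfloor$. With $t=\alpha D$ we have $t\le T<t+D$. The learner finds in the limit
$$U=\mathcal L[t+D-1],\qquad V=U\cap S(X).$$
Assume that $e_0\in S(X)$, so that $V$ has a proper member. By (8), this has probability at least $1-\delta$.

*Case 1: $|V|\ge D$.* Then $|U\setminus V|<t$. So $t\ge1$, and any $t$ proper grammars in $\mathcal L$ include a survivor. The learner outputs $\nu_{\mathcal L,t}$, which fits by Lemma 2. By (U), its length is $O(b)$.

*Case 2: $|V|<D$ and $r=1$.* The learner outputs $\nu_{V,1}$, which fits by Lemma 2 and has length $O(bD)$. If $k=0$, Case 1 never occurs, and we describe $V$ by its characteristic string. This string has $N$ bits, and its length determines $b$.

*Case 3: $|V|<D$ and $r\ge2$.* Put $K=\lceil D^{1/r}\rceil$ and $\eta=1/(2rD)$. Since $r\le b$, we have $\eta\ge2\delta$.

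The learner chooses $h\in\{1,\ldots,r\}$ at random. It gives probability $1/r-\eta$ to each $h<r$, and probability $1/r+(r-1)\eta$ to $h=r$. It forms $R$ from $(2b+2)K$ independent uniform draws from $V[K^h]$, and outputs $\nu_{R,1}$. This grammar has length $O(b^2K)=O(b^2\,2^{(b-k)/r})$.

All random choices are made once. Each draw is a fixed uniform residue modulo $D!$, reduced modulo the current size of the set. So the guesses converge whenever the set does.

By Lemma 2, the learner succeeds if $V[K^h]$ is defined and $R$ has a proper member. Let $\tau\ge1$ be the number of proper members of $V$, and let $h^*$ be the least $h\ge1$ with $\tau\le K^h$. Then $h^*\le r$ and $\tau\ge K^{h^*-1}$. The choice $h=h^*$ fails with probability at most $(1-1/K)^{(2b+2)K}\le\delta$. The choice $h=r$ succeeds with probability at least $1/D$, because $V[K^r]=V$.

The probability of success given $X$ is therefore at least
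$$\Big(\frac1r+\eta\Big)(1-\delta)\quad\text{if }h^*=r,\qquad\Big(\frac1r-\eta\Big)(1-\delta)+\frac1{rD}\quad\text{if }h^*<r.$$
Both quantities are at least $1/r+\eta-\delta$. Allowing for (8) leaves at least $1/r+\eta-2\delta\ge1/r$. ●

## Ergodic speakers

THEOREM 2 (ERGODIC INHERITANCE THEOREM) *There is a deterministic learner, with no endowment, that for every stationary ergodic source $\mu$ of size at most $b$ almost surely converges to a grammar $e$ with $q_e=\mu$ and $|e|\le b+O(1)$.*

PROOF. Use the complete metric $d(\mu,\nu)=\sum_{n\ge1}2^{-n}d_n(\mu,\nu)$, where $d_n$ is the total variation distance on the first $n$ sentences. Call a measure *simple* if it has rational weights on finitely many sequences that end in zeros. Distances between simple measures are computable rationals.

For $e\in\mathcal L$, let $\hat q_e$ be the probability measure obtained from $q_e$ by continuing with zeros whenever it stalls. If $e$ reaches level $n$, let $z_{e,n}$ give weight $Q_{e,n}(x)$ to each $x0^\infty$, and add the remaining weight to $0^\infty$. Both $z_{e,n}$ and $\hat q_e$ dominate $Q_{e,n}$, so $d(z_{e,n},\hat q_e)\le2^{1-n}$. Enumerate the pairs $(z_{e,n},2^{1-n})$, viewed as closed balls, and call them *offers*.

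The *gap* between balls $(u,\sigma)$ and $(u',\sigma')$ is $d(u,u')-\sigma-\sigma'$. We maintain a numbered list of balls, called *cells*, which is initially empty. An *epoch* begins at the start and whenever a cell is created. At that moment we set $\gamma$ to the least gap between cells, or to 1 if there are fewer than two. An offer $(z,\eta)$ is handled as follows.

1. If $\eta>\gamma/16$, discard it.
2. Otherwise, if its gap with every cell is positive, make it a new cell.
3. Otherwise it *touches* the first cell $(u,\sigma)$ with which its gap is not positive. It replaces that cell if $\eta\le\sigma/2$.

Suppose a cell begins an epoch as $(u_0,\sigma_0)$. A replacement increases $d(u_0,u)+\sigma$ by at most $2\eta$. The radii of successive replacements start at most at $\gamma/16$ and at least halve each time. Throughout the epoch, therefore,
$$d(u_0,u)+\sigma\le\sigma_0+\gamma/4.\tag{10}$$
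So all gaps stay positive and the cells are disjoint. Each cell contains some $\hat q_e$. Hence at most $N$ cells are created, and there is a last epoch.

If cell $j$ is replaced infinitely often, its centres converge. The limit is within $3\sigma$ of $u$ for each value $(u,\sigma)$ that the cell takes. The limit thus equals
$$x\mapsto\sup_{(u,\sigma)}\max\{0,\ u(x)-3\cdot2^{|x|}\sigma\},$$
which is lower semicomputable uniformly in $b$ and $j$. Writing $j$ with exactly $b+1$ bits also specifies $b$. By (U), the limit has a grammar of length $b+O(1)$ that can be computed from $b$ and $j$.

In the last epoch, the parent's grammar makes offers of arbitrarily small radius, and infinitely many of them touch the same cell $j$. Just after such an offer $(z,\eta)$, that cell has radius less than $2\eta$ and its centre is within $4\eta$ of $\mu$. So cell $j$ is replaced infinitely often and converges to $\mu$.

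Let $(u_l,\sigma_l)$ be the cells at the start of the last epoch. By (10) and the triangle inequality,
$$d(u_j,\mu)-\sigma_j\le\gamma/4,\qquad d(u_l,\mu)-\sigma_l\ge3\gamma/4\quad(l\ne j).\tag{11}$$

Let $\mu_n$ be the average of the point masses at $X_i\cdots X_n0^\infty$ for $1\le i\le n$. By the ergodic theorem and Scheffé's lemma, $d(\mu_n,\mu)\to0$ almost surely.

After $n$ sentences, the learner runs $n$ steps of the construction and takes the cells as they stood at the start of the current epoch. It outputs the grammar of a cell that minimizes $d(u_l,\mu_n)-\sigma_l$, or an arbitrary grammar if there are no cells yet. By (11), almost surely it chooses cell $j$ for all large $n$. ●
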